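# Banach spaces with a weakly continuous duality mapping, and uniform convergence of the forward-reflected-backward splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional smooth real Banach space. We prove that a duality mapping of $E$ is weak-to-weak\* continuous (for nets, on the whole space) if and only if its gauge is linear and, for every $\varepsilon>0$, $E$ is the direct sum of a Hilbert subspace $H$ and a finite-dimensional subspace $V$ with $\big|\|h+v\|^2-\|h\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$. Thus the known example $H\oplus_2V$ is the only one up to an arbitrarily small error, and this error cannot be removed. We then consider 2-uniformly convex, uniformly smooth spaces whose normalized duality mapping is weakly *sequentially* continuous, where the forward-reflected-backward method is known to converge weakly. We show that this convergence is uniform in the sense of metastability exactly when the parallelogram law holds, up to arbitrarily small errors, on subspaces of finite codimension.

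**Keywords:** duality mapping; weak continuity; forward-reflected-backward splitting; metastability; Shapley–Folkman lemma

**Mathematics Subject Classification:** 46B20; 46C15; 47H05; 47J25

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$. Convex programs, variational inequalities and saddle-point problems often reduce to finding

$$x\in(A+B)^{-1}(0),\tag{1}$$

where $A:E\to2^{E^*}$ is maximally monotone and $B:E\to E^*$ is monotone and $L$-Lipschitz. For Hilbert spaces, Malitsky and Tam [1] proposed the *forward-reflected-backward* method. Bello, Okeke, Isyaku and Omojola [2] carried it to Banach spaces in the form

$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big),\quad n\ge0,\tag{2}$$

where $J$ is the normalized duality mapping. They proved weak convergence when $E$ is 2-uniformly convex and uniformly smooth and $J$ is weakly sequentially continuous.

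Hypotheses of the last kind go back to Browder [3] and Opial [4]. As evidence that their theorem reaches beyond Hilbert spaces, the authors of [2] give a single example, taken from Xu, Kim and Yin [5]. It is the sum $H\oplus_2V$ of a Hilbert space and a finite-dimensional smooth space. In this space $J$ is continuous for the weak topologies themselves, which is more than sequential continuity. This raises two questions. *Is $H\oplus_2V$ the only space with this stronger property? Does the method behave better there than in the other spaces covered by [2]?*

The closest earlier work concerns sequences. Weak sequential continuity of $J$ gives $\|x+u_n\|^2-\|u_n\|^2\to\|x\|^2$ for weakly null $(u_n)$. Kalton and Werner [6] proved that a separable space with this property and without a copy of $\ell_1$ embeds almost isometrically in an $\ell_2$-sum of finite-dimensional spaces. Such a space need not be isomorphic to a Hilbert space. Henson and Raynaud [7] studied spaces all of whose ultrapowers have the form $E\oplus_2H$. Talponen [8] derived Hilbert structure from a different property of $J$, a form of near-convexity. We know of no earlier description of the spaces with a weakly continuous duality mapping.

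In this paper we answer both questions. Theorem 3.1 shows that any function with a weakly continuous gradient is quadratic, up to an error of linear growth, on a subspace of finite codimension. Theorem 3.4 deduces that a smooth space has a weakly continuous duality mapping exactly when it splits like $H\oplus_2V$ up to an arbitrarily small error controlled by the $V$-component. In particular, it contains an isometric Hilbert subspace of finite codimension.

Theorem 4.2 returns to the sequential hypothesis of [2]. Among the spaces admitted there, it determines those in which (2) converges uniformly in the sense of metastability. They include all those with a weakly continuous $J$, but not all those isomorphic to a Hilbert space. Section 5 shows that the classes involved are distinct.

## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$, and $\mathcal M$ for the family of closed subspaces of finite codimension. A *Hilbert subspace* is a closed subspace on which

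$$\pi(u,v):=\|u+v\|^2+\|u-v\|^2-2\|u\|^2-2\|v\|^2$$

vanishes. A map $T:E\to E^*$ is *weakly continuous* if, for every $y\in E$, the function $x\mapsto\langle y,Tx\rangle$ is continuous for the weak topology on all of $E$. It is *weakly sequentially continuous* if these functions are weakly sequentially continuous.

A *gauge* is a continuous, strictly increasing bijection $\gamma$ of $[0,\infty)$. Put $\Gamma(t)=\int_0^t\gamma$. If $E$ is smooth, the *duality mapping* $J_\gamma$ is the Gâteaux gradient of $\Gamma(\|\cdot\|)$. The gauge $\gamma(t)=t$ gives $J$, and $J_\gamma x=\gamma(\|x\|)Jx/\|x\|$ for $x\neq0$.

**Example 2.1 ([5]; [2, Example 2.1]).** Let $H$ be a Hilbert space and $V$ a finite-dimensional smooth space. On $H\oplus_2V$ we have $J(h,v)=(h,J_Vv)$, so $J$ is weakly continuous.

We name the hypotheses of [2]:

**(H)** $E$ is 2-uniformly convex and uniformly smooth, and $J$ is weakly sequentially continuous.

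Under (H), fix $\mu\ge1$ with $\|x-y\|^2\le\mu\big(\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\big)$ for all $x,y$; see [2, Lemma 2.4]. Fix also $L>0$ and a nonempty interval $\Lambda=[\epsilon_0,\frac{1-2\epsilon_0}{2\mu L}]$ with $\epsilon_0>0$.

**Theorem 2.2 ([2, Theorem 3.2]).** *Suppose that* (H) *holds, that* (1) *has a solution, and that $\lambda_n\in\Lambda$ for $n\ge-1$. Then the sequence* (2) *converges weakly to a solution of* (1).

**Lemma 2.3.** *Let $S$ be a compact space, and let $h:(E,w)\times S\to\mathbb R$ be continuous with $h(0,\cdot)=0$. For each $\eta>0$ there is $M\in\mathcal M$ with $|h|\le\eta$ on $M\times S$. The same holds with $B_E$ and $M\cap B_E$ in place of $E$ and $M$.*

*Proof.* By compactness, $|h|\le\eta$ on $U\times S$ for some weak neighbourhood $U$ of $0$. Every weak neighbourhood of $0$ in $E$ contains a member of $\mathcal M$. ∎

**Lemma 2.4.** *Let $f:E\to\mathbb R$ be Gâteaux differentiable, and let $F\subset E$ be a finite-dimensional subspace. If $\nabla f$ is weakly continuous, then $f$ is locally Lipschitz and $(x,y)\mapsto f(x+y)-f(x)$ is continuous on $(E,w)\times F$. If $\nabla f$ is only weakly continuous on bounded sets, this map is continuous on $(B_E,w)\times B_F$.*

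*Proof.* By the uniform boundedness principle, $\nabla f$ is bounded along norm convergent sequences. Hence it is locally bounded, and $f$ is locally Lipschitz. Moreover,

$$f(x+y)-f(x)=\int_0^1\langle y,\nabla f(x+ty)\rangle\,dt.$$

Expanding $y$ in a basis of $F$ shows that the integrand is jointly continuous in $(t,x,y)$. Since $[0,1]$ is compact, the integral is continuous in $(x,y)$. ∎

A *cell* is a nonempty, symmetric, compact convex subset of a finite-dimensional subspace of $E$. For a continuous function $h$ on a cell $Q$, put

$$D(h,Q)=\sup\Big\{\Big|\sum_ap_ah(z_a)\Big|:\ z_a\in Q,\ p_a\ge0,\ \sum_ap_a=1,\ \sum_ap_az_a=0\Big\},$$

where the sums are finite. Clearly $|D(h,Q)-D(h',Q)|\le\sup_Q|h-h'|$.

We have $|h(z)+h(-z)|\le2D(h,Q)$ on $Q$. If $z=\sum p_az_a$ is a convex combination in $Q$, then also $|\sum p_ah(z_a)+h(-z)|\le2D(h,Q)$. Therefore

$$\Big|h(z)-\sum p_ah(z_a)\Big|\le4D(h,Q).\tag{3}$$

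Similarly, the triple $u,v,-u-v$ gives

$$|h(u+v)-h(u)-h(v)|\le5D(h,Q)\qquad(u,\,v,\,u+v\in Q).\tag{4}$$

The next lemma is a version of the Shapley–Folkman argument [9, 10].

**Lemma 2.5.** *For $1\le i\le N$, let $h_i$ be continuous on a cell $Q_i$, with $h_i(0)=0$ and $D(h_i,Q_i)=1$. Let $M\in\mathcal M$ have codimension at most $k$. Then there are $x_i\in Q_i$ such that*

$$\sum_ix_i\in M\quad\text{and}\quad\Big|\sum_ih_i(x_i)\Big|\ge\frac N4-4k.$$

*Proof.* For each $i$, choose a convex combination $\sum_ap_{ia}z_{ia}=0$ in $Q_i$ with $|\sum_ap_{ia}h_i(z_{ia})|\ge\frac12$. After changing the sign of every $h_i$ if necessary, these sums are positive for all $i$ in a set $I$ with $|I|\ge N/2$. Put $x_i=0$ for $i\notin I$.

Consider the polytope of nonnegative arrays $(r_{ia})$, $i\in I$, such that $\sum_ar_{ia}=1$ for each $i$ and $\sum_{i,a}r_{ia}z_{ia}\in M$. It contains $(p_{ia})$, so $\sum_{i,a}r_{ia}h_i(z_{ia})\ge N/4$ at one of its vertices. The polytope is defined by at most $|I|+k$ equations, so this vertex has at most $|I|+k$ nonzero entries. Hence all but at most $k$ of its rows have exactly one nonzero entry. Put $x_i=\sum_ar_{ia}z_{ia}$ and apply (3) to the exceptional rows. ∎

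**Lemma 2.6 (Hyers [11]).** *If $h$ is a real function on a Banach space and $|h(u+v)-h(u)-h(v)|\le c$ for all $u,v$, then $|h-b|\le c$ for some additive function $b$.*

## 3. Main results

We begin with a theorem that requires neither convexity nor homogeneity.

**Theorem 3.1.** *Let $f:E\to\mathbb R$ be Gâteaux differentiable with a weakly continuous gradient. Then there are $M\in\mathcal M$, a continuous quadratic form $q$ on $M$ and a constant $C$ such that*

$$|f(x)-q(x)|\le C(1+\|x\|)\qquad(x\in M).\tag{5}$$

*Proof.* Assume that $f(0)=0$, and put $\Delta(x,y)=f(x+y)-f(x)-f(y)$.

*Step 1: a uniform bound on codimension.* Let $Y_n$ be the set of $y\in E$ for which there are $g_1,\dots,g_n\in nB_{E^*}$ such that

$$\max_i|g_i(x)|<1\ \Longrightarrow\ |\Delta(x,y)|\le1.$$

By Lemma 2.4, $\Delta(\cdot,y)$ is weakly continuous, and it vanishes at $0$. Hence $E=\bigcup_nY_n$.

Each $Y_n$ is closed. Indeed, let $y^j\to y$ with $y^j\in Y_n$, and pass to a subnet along which the corresponding functionals $g_i^j$ converge weak\* to $g_i$. If $\max_i|g_i(x)|<1$, then eventually $|\Delta(x,y^j)|\le1$, and so $|\Delta(x,y)|\le1$.

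By Baire's theorem there are $k\in\mathbb N$, $y_0\in E$ and $r>0$ with the following property. Whenever $\|y-y_0\|\le r$, there is $M_y\in\mathcal M$ of codimension at most $k$ such that

$$|\Delta(x,y)|\le1\qquad(x\in M_y).\tag{6}$$

*Step 2: approximate additivity.* Put $N=16k+17$. Choose $0<\rho\le r/N$ so that $|f|\le1$ on $2\rho B_E$. We claim that some $M\in\mathcal M$ satisfies

$$D(\Delta(\cdot,y),Q)\le1\quad\text{for all }y\in M\cap\rho B_E\text{ and all cells }Q\subset M.\tag{7}$$

Suppose that there is no such $M$. Starting with $S_0=\{0,y_0\}$, we construct compact finite-dimensional sets $S_1,\dots,S_N$. Given $S_{i-1}$, Lemmas 2.3 and 2.4 provide $M_i\in\mathcal M$ with

$$|\Delta(x,s)|\le1/N\qquad(x\in M_i,\ s\in S_{i-1}).$$

Since (7) fails for $M_i$, there are $y_i\in M_i\cap\rho B_E$ and a cell $Q_i\subset M_i$ with $D(\Delta(\cdot,y_i),Q_i)>1$. The function $t\mapsto D(\Delta(\cdot,ty_i),Q_i)$ is continuous and vanishes at $0$. After shrinking $y_i$, we may therefore assume that

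$$D(\Delta(\cdot,y_i),Q_i)=1.$$

Put $S_i=S_{i-1}+Q_i+\{0,y_i\}$.

If $w_0\in S_0$ and $w_i\in Q_i+\{0,y_i\}$ for $1\le i\le N$, then

$$\Big|f\Big(\sum_{i=0}^Nw_i\Big)-\sum_{i=0}^Nf(w_i)\Big|\le\sum_{i=1}^N|\Delta(w_i,w_0+\dots+w_{i-1})|\le1.\tag{8}$$

Let $y=y_0+y_1+\dots+y_N$, so that $\|y-y_0\|\le r$. By Lemma 2.5 there are $x_i\in Q_i$ such that $x=\sum_{i=1}^Nx_i$ lies in $M_y$ and

$$\Big|\sum_{i=1}^N\Delta(x_i,y_i)\Big|\ge\frac N4-4k>4.$$

Applying (8) to $x+y$, to $x$ and to $y$ gives $|\Delta(x,y)-\sum_{i=1}^N\Delta(x_i,y_i)|\le3$. Thus $|\Delta(x,y)|>1$, contrary to (6). This proves (7).

*Step 3: the quadratic form.* Let $y\in M\cap\rho B_E$. By (4), (7) and Lemma 2.6, there is an additive $b_y:M\to\mathbb R$ with

$$|\Delta(x,y)-b_y(x)|\le5\qquad(x\in M).\tag{9}$$

In particular $|b_y(y)|\le8$. Since $f(ny)=\sum_{j=0}^{n-1}\big(\Delta(jy,y)+f(y)\big)$, it follows that

$$\big|f(ny)-\tfrac12n^2b_y(y)\big|\le10n\qquad(n\ge1).$$

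Given $x\in M$, take $n=\lfloor\|x\|/\rho\rfloor+1$ and $y=x/n$. Then the limit

$$q(x):=\lim_{m\to\infty}m^{-2}f(mx)=\tfrac12n^2b_y(y)$$

exists along the integers. Moreover, $|f(x)-q(x)|\le10n$ and $|q(x)|\le4n^2$. So (5) holds, and $q$ is bounded on bounded sets.

It remains to show that $q$ is quadratic. Write $\delta_uf=f(\cdot+u)-f$. By (9), $|\delta_u\delta_v\delta_yf(w)|\le20$ for all $u,v,w\in M$. Summing over $w=0,y,\dots,(n-1)y$ gives

$$|\delta_u\delta_v\delta_xf(0)|\le20(1+\|x\|/\rho)\qquad(u,v,x\in M).$$

Replace $u,v,x$ by $mu,mv,mx$, divide by $m^2$ and let $m\to\infty$. We obtain $\delta_u\delta_v\delta_xq(0)=0$. This says that the symmetric function $\beta(u,v)=q(u+v)-q(u)-q(v)$ is additive in each variable. It is bounded on bounded sets, so it is a continuous bilinear form. Finally, $q(2x)=4q(x)$ gives $q(x)=\frac12\beta(x,x)$. ∎

**Remark 3.2.** The error in (5) cannot be improved to $o(\|x\|)$. On $\ell_2$, the function $f(x)=\sum_k2^{-k}\sqrt{1+x_k^2}$ has a weakly continuous gradient, and it grows linearly along every ray.

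Bregman-type methods replace $J$ by the gradient of a function satisfying $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For weak continuity, this freedom does not lead beyond the isomorphs of Hilbert spaces.

**Corollary 3.3.** *The space $E$ carries a Gâteaux differentiable function $f$ with a weakly continuous gradient and $f(x)/\|x\|\to\infty$ if and only if $E$ is isomorphic to a Hilbert space.*

*Proof.* By (5), $q\ge1$ on a sufficiently large sphere of $M$. So $\sqrt q$ is an equivalent Hilbert norm on $M$, and $M$ has finite codimension. Conversely, take the square of an equivalent Hilbert norm. ∎

We can now answer the first question.

**Theorem 3.4.** *For an infinite-dimensional smooth Banach space $E$, the following are equivalent.*

(a) *$J_\gamma$ is weakly continuous for some gauge $\gamma$.*

(b) *$J$ is weakly continuous.*

(c) *There is an equivalent Hilbert norm $|\cdot|$ such that $\|\cdot\|^2-|\cdot|^2$ is weakly continuous on $E$.*

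(d) *For each $\varepsilon>0$ we can write $E=H\oplus V$, where $H$ is a Hilbert subspace, $\dim V<\infty$, and*

$$\big|\,\|h+v\|^2-\|h\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2\qquad(h\in H,\ v\in V).\tag{10}$$

*Moreover, every gauge as in* (a) *is linear.*

*Proof.* (a)⇒(b). Apply Theorem 3.1 to $f=\Gamma(\|\cdot\|)$. By (5), $q(x)=\lim_m m^{-2}\Gamma(m\|x\|)$, which depends only on $\|x\|$. Hence $q=c\|\cdot\|^2$ on $M$. Since $\Gamma(t)/t\to\infty$, (5) forces $c>0$. Thus $M$ is a Hilbert subspace, and $\langle y,Jx\rangle$ is its inner product for $x,y\in M$.

Let $e_0,e_1,\dots$ be orthonormal in $M$, and let $0<s<r$. The vectors $x_n=se_0+\sqrt{r^2-s^2}\,e_n$ converge weakly to $se_0$, and $\langle e_0,J_\gamma x_n\rangle=\gamma(r)s/r$. Therefore $\gamma(r)s/r=\gamma(s)$. So $\gamma$ is linear, and $J_\gamma$ is a positive multiple of $J$.

The implication (b)⇒(a) is trivial.

(b)⇒(c). As just shown, there is a Hilbert subspace $M\in\mathcal M$. Let $P$ be a finite-rank projection with kernel $M$, and let $\|\cdot\|_0$ be a Euclidean norm on its range. Put

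$$|x|^2=\|x-Px\|^2+\|Px\|_0^2,\qquad\chi=\|\cdot\|^2-|\cdot|^2.$$

The gradient of $\chi$ is $2J$ minus a bounded linear operator, so it is weakly continuous. Since $\chi$ vanishes on $M$,

$$\chi(x)=\chi\big((x-Px)+Px\big)-\chi(x-Px).$$

By Lemma 2.4, this is a weakly continuous function of $x$.

(c)⇒(d). Put $\chi=\|\cdot\|^2-|\cdot|^2$, and let $\eta>0$. Apply Lemma 2.3 to $(h,x)\mapsto\chi(x+h)-\chi(x)$, with $x$ in the weakly compact set $\{|x|\le1\}$. Since $\chi$ is 2-homogeneous, we obtain $H\in\mathcal M$ such that

$$|\chi(x+h)-\chi(x)|\le\eta|x|^2\qquad(x\in E,\ h\in H).\tag{11}$$

In particular $\chi=0$ on $H$, so $H$ is a Hilbert subspace. Let $V$ be its orthogonal complement for $|\cdot|$. For $h\in H$ and $v\in V$,

$$\|h+v\|^2-\|h\|^2-\|v\|^2=\chi(v+h)-\chi(v).$$

The norms are equivalent, so (10) follows from (11) when $\eta$ is small.

(d)⇒(b). Let $x_\alpha\to x$ be a weakly convergent net, not necessarily bounded, and fix $y\in E$. Take a decomposition as in (d) with $\varepsilon\le\frac12$. Let $P$ be the projection onto $V$ along $H$, and put $g(z)=\|z-Pz\|^2+\|Pz\|^2$. By (10),

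$$\big|\|z\|^2-g(z)\big|\le\varepsilon\|Pz\|^2\le2\varepsilon\|z\|^2.$$

Both $z\mapsto\|Pz\|$ and $z\mapsto g(z+y)-g(z)$ are weakly continuous. For the second function, this is because the increment of a quadratic form is affine. Consequently,

$$\limsup_\alpha\big(\|x_\alpha+y\|^2-\|x_\alpha\|^2\big)\le\|x+y\|^2-\|x\|^2+4\varepsilon\big(\|x+y\|^2+\|x\|^2\big).$$

Let $\varepsilon\to0$ and replace $y$ by $ty$, with $t>0$. The subgradient inequality then gives

$$2t\limsup_\alpha\langle y,Jx_\alpha\rangle\le\|x+ty\|^2-\|x\|^2.$$

Dividing by $t$ and letting $t\downarrow0$ yields $\limsup_\alpha\langle y,Jx_\alpha\rangle\le\langle y,Jx\rangle$. The same inequality for $-y$ completes the proof. ∎

The next corollary shows that a non-Hilbert example can never be twice differentiable.

**Corollary 3.5.** *Let $E$ be infinite-dimensional and smooth, with a weakly continuous duality mapping. If $\|\cdot\|^2$ is twice Gâteaux differentiable at every nonzero point, then $E$ is a Hilbert space.*

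*Proof.* Given $\eta>0$, take $H$ as in (11) and $0\ne h\in H$. Applying (11) to $\pm tx$ gives

$$\left|\frac{\|h+tx\|^2+\|h-tx\|^2-2\|h\|^2}{2t^2}-\|x\|^2\right|\le\eta|x|^2.$$

As $t\to0$, the quotient tends to a quadratic form in $x$. Hence $\|\cdot\|^2$ is a pointwise limit of quadratic forms, and so it satisfies the parallelogram law. ∎

## 4. Application

We now assume only (H). A *run* is a sequence (2) with $\lambda_n\in\Lambda$ such that $x_{-1}$, $x_0$ and some solution of (1) lie in $B_E$. The operators $A$ and $B$ may vary from run to run, with $L$ fixed.

The experiments in [2] follow a run through the numbers $\langle x_n,\psi\rangle$, where $\psi$ is a test functional. These numbers have no common rate of convergence, even for $E=\mathbb R$: take $A=0$ and $Bx=\delta x$ with $\delta$ small. The standard substitute for such a rate is uniform metastability [12, 13].

**Definition 4.1.** The method *converges uniformly* in $E$ if, for every $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, there is $N$ with the following property. For every run and every $\psi\in B_{E^*}$, there is $n\le N$ such that

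$$|\langle x_i-x_l,\psi\rangle|\le\varepsilon\quad\text{for all }i,l\in[n,n+g(n)].$$

If $N$ were allowed to depend on the run and on $\psi$, this would say only that every run converges weakly.

We call $E$ *asymptotically Euclidean* if for every $\delta>0$ there is $M\in\mathcal M$ with $|\pi(u,v)|\le\delta$ for all $u,v\in B_M$. This is modelled on the isometric notion of an asymptotically hilbertian space in [7].

**Theorem 4.2.** *Let $E$ satisfy* (H). *The following are equivalent.*

(a) *The forward-reflected-backward method converges uniformly in $E$.*

(b) *$E$ is asymptotically Euclidean.*

(c) *For every free ultrafilter $\mathcal U$ on $\mathbb N$, the ultrapower $E_{\mathcal U}$ equals $E\oplus_2H$ for some Hilbert space $H$.*

The implication (c)⇒(a) uses the ultraproduct principle of Avigad and Iovino [13], and it gives no explicit value of $N$. We need two lemmas. The first is a form of the property studied in [6].

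**Lemma 4.3.** *Assume* (H). *For every finite-dimensional subspace $F\subset E$ and every $\eta>0$, there is $M\in\mathcal M$ with*

$$\big|\|x+u\|^2-\|x\|^2-\|u\|^2\big|\le\eta(\|x\|^2+\|u\|^2)\qquad(x\in F,\ u\in M).$$

*Proof.* The space $E$ is reflexive. By the Eberlein–Šmulian theorem, a weakly sequentially closed subset of a ball is weakly closed. So $J$ is weakly continuous on bounded sets. Apply the bounded versions of Lemmas 2.4 and 2.3 with $f=\|\cdot\|^2$, and use homogeneity. ∎

The second lemma gives a proximal orbit that passes through infinitely many coordinate planes. Orbits of this kind are familiar from [14, 15, 16]. We need strict monotonicity and control of the supports. In the lemma, $|\cdot|$ and $(\cdot,\cdot)$ are the norm and inner product of $\ell_2$.

**Lemma 4.4.** *There are a sequence $(z_n)_{n\ge0}$ in $\ell_2$ and integers $0=n_1<n_2<\cdots$ such that:*

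(i) *$z_{n_j}=\rho_je_j$ with $\frac1{10}<\rho_j\le\frac12$, and $z_n\in\operatorname{span}\{e_j,e_{j+1}\}$ for $n_j\le n\le n_{j+1}$;*

(ii) *the vectors $d_n=z_{n-1}-z_n$ satisfy $(z_n,d_n)>0$ and $(z_n-z_l,d_n-d_l)>0$ for all distinct $n,l\ge1$.*

*Proof.* Put $\varepsilon_j=2^{-j}$, $\rho_1=\frac12$ and $\rho_{j+1}=\rho_je^{-\varepsilon_j\pi/2}$. Then $\rho_j>\frac12e^{-\pi/2}>\frac1{10}$. Identify $\operatorname{span}\{e_j,e_{j+1}\}$ with $\mathbb C$ by $e_j=1$ and $e_{j+1}=\mathrm i$. Consider the consecutive arcs

$$C_j=\{\rho_je^{(\mathrm i-\varepsilon_j)\sigma}:0\le\sigma\le\pi/2\}.$$

There is $c_j>0$ such that

$$(z-z',z)\ge|z|(|z|-|z'|)\ge c_j|z-z'|\qquad(z\in C_j,\ z'\in C_l,\ l>j).\tag{12}$$

Indeed, along $C_j\cup C_{j+1}$ the norm decreases by at least $\varepsilon_{j+1}/2$ per unit of length. For $l\ge j+2$, we have $|z|-|z'|\ge\rho_{j+1}-\rho_{j+2}$ and $|z-z'|\le1$.

Traverse $C_j$ in $N_j$ equal angular steps $\delta_j=\pi/(2N_j)$, and let $(z_n)$ list the points so obtained. Then (i) holds. For $n_j<n\le n_{j+1}$,

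$$d_n=\zeta_jz_n,\qquad\zeta_j=e^{(\varepsilon_j-\mathrm i)\delta_j}-1=\kappa_j-\mathrm i\tau_j,\qquad\tau_j>0.$$

Choose the $N_j$ successively so large that $\kappa_j>0$ and $|\zeta_j|<\kappa_sc_s$ for all $s<j$.

Then $(z_n,d_n)=\kappa_j|z_n|^2>0$. If also $n_j<l\le n_{j+1}$ and $l\neq n$, then $(z_n-z_l,d_n-d_l)=\kappa_j|z_n-z_l|^2>0$.

Finally, let $l>n_{j+1}$. The $e_j$-coordinate of $z_l$ is zero, and the $e_{j+1}$-coordinates of $z_l$ and $\mathrm iz_n$ are nonnegative. So $(z_l,\mathrm iz_n)\ge0$, and (12) gives

$$(z_n-z_l,d_n)=\kappa_j(z_n-z_l,z_n)+\tau_j(z_l,\mathrm iz_n)\ge\kappa_jc_j|z_n-z_l|.$$

Since $|d_l|<\kappa_jc_j$ and $z_n\ne z_l$, assertion (ii) follows. ∎

*Proof of Theorem 4.2.* (b)⇒(c). By reflexivity, $E_{\mathcal U}=E\oplus H$, where $H$ consists of the classes of bounded sequences that are weakly null along $\mathcal U$. Let $M\in\mathcal M$, and let $P$ be a finite-rank projection with kernel $M$. If $[u^j]\in H$, then $Pu^j\to0$ along $\mathcal U$. So every element of $H$ has a representative in $M$. Lemma 4.3 now gives $\|x+h\|^2=\|x\|^2+\|h\|^2$ for $x\in E$ and $h\in H$, and (b) gives the parallelogram law in $H$.

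(c)⇒(a). The space $E_{\mathcal U}$ is 2-uniformly convex and uniformly smooth. Its duality mapping is $[x^j]\mapsto[Jx^j]$, so it admits the same constant $\mu$. By (c), this mapping is $(x,h)\mapsto(Jx,h)$, which is weakly sequentially continuous. Hence Theorem 2.2 applies in $E_{\mathcal U}$.

Suppose that (a) fails for some $\varepsilon$ and $g$. For each $j$, choose a run $(x_n^j)$ and $\psi^j\in B_{E^*}$ such that $\langle x_i^j,\psi^j\rangle$ oscillates by more than $\varepsilon$ on $[n,n+g(n)]$ for every $n\le j$. Let $A^j$, $B^j$, $\lambda^j_n$ be the data of this run, and let $z^j\in B_E$ be a solution. Moving the constant $B^jz^j$ from $B^j$ to $A^j$ does not change the run. We may thus assume that $B^jz^j=0\in A^jz^j$.

Write (2) as $x_{n+1}^j=(J+\lambda_n^jA^j)^{-1}w_n^j$. Monotonicity gives $\langle x_{n+1}^j-z^j,w_n^j-Jx_{n+1}^j\rangle\ge0$, and hence

$$\|x_{n+1}^j\|^2\le\|x_{n+1}^j\|+(1+\|x_{n+1}^j\|)\|w_n^j\|.$$

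By induction on $n$, both $x_n^j$ and $w_n^j$ are bounded in $j$. Put

$$x_n=[x_n^j],\quad w_n=[w_n^j],\quad z=[z^j],\quad\lambda_n=\lim_{\mathcal U}\lambda_n^j,\quad B[x^j]=[B^jx^j].$$

Then $B$ is monotone and $L$-Lipschitz, and $Bz=0$. The pairs $(z,0)$ and $(x_{n+1},(w_n-Jx_{n+1})/\lambda_n)$, $n\ge0$, form a monotone set. Extend this set to a maximally monotone operator $A$ on $E_{\mathcal U}$.

The sequence $(x_n)$ is then a run in $E_{\mathcal U}$, so it converges weakly. But $\langle x_i,[\psi^j]\rangle$ oscillates by at least $\varepsilon$ on every interval $[n,n+g(n)]$. This is a contradiction.

(a)⇒(b). Suppose that, for some $\delta>0$, every $M\in\mathcal M$ contains $u_M,v_M\in B_M$ with $|\pi(u_M,v_M)|>\delta$.

*Step 1: many copies of one non-Euclidean plane.* The vectors $u_M,v_M$ are linearly independent. An Auerbach basis of their span gives a linear map $T_M:\mathbb R^2\to M$ with $\|\xi\|_\infty\le\|T_M\xi\|\le\|\xi\|_1$. Direct $\mathcal M$ by reverse inclusion. Along a subnet, the coordinates of $u_M,v_M$ converge, and the norms $\|T_M\cdot\|$ converge uniformly on bounded sets.

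Let $V$ be $\mathbb R^2$ with the limit norm. It is not Euclidean. It is smooth and strictly convex, because it inherits the bounds on the moduli of $E$. By construction, $V$ embeds in every $M\in\mathcal M$ with distortion arbitrarily close to $1$. By Lemma 4.3 and induction, every finite $\ell_2$-sum of copies of $V$ embeds in $E$ with distortion arbitrarily close to $1$.

*Step 2: an orthogonal system that violates Bessel's inequality.* The duality mapping of $V$ is an odd bijection. It is not additive, since $V$ fails the parallelogram law. So there are $\xi_1,\xi_2,\xi_3\in V$ with

$$\sum J\xi_i=0,\qquad\bar\xi:=\tfrac13\sum\xi_i\ne0,\qquad\tfrac13\sum\|\xi_i\|^2=1.$$

Put $c=\|\bar\xi\|$. For $m\ge1$, give $\Omega=\{1,2,3\}^m$ the uniform probability, and let $Z=L^2(\Omega;V)\oplus_2\ell_2^m$. This smooth space is isometric to a subspace of a finite $\ell_2$-sum of copies of $V$. Its duality mapping acts pointwise on the first summand and as the identity on the second.

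For $1\le j\le m$, let $u_{2j}$ be the function $\omega\mapsto\xi_{\omega_j}$, and let $u_{2j-1}$ be the $j$th unit vector of $\ell_2^m$. For $i\neq j$, independence gives

$$\langle u_{2i},Ju_{2j}\rangle=\Big\langle\bar\xi,\tfrac13\sum_sJ\xi_s\Big\rangle=0.$$

Thus $\langle u_i,Ju_l\rangle=\delta_{il}$ for all $i,l\le2m$. On the other hand, the functional $\psi_0(X,h)=\langle\mathbb EX,J\bar\xi\rangle/c$ has norm at most $1$ and satisfies

$$\psi_0(u_{2j})=c,\qquad\psi_0(u_{2j-1})=0.$$

Define a linear map $\Theta$ by $\Theta e_i=u_i$ for $i\le2m$, and take $(z_n)$ from Lemma 4.4. For $n\le n_{2m}$, the vector $z_n$ involves at most one even and one odd coordinate. Hence $J\Theta z_n=\sum_i(z_n,e_i)Ju_i$, and

$$\langle\Theta z_l,J\Theta z_n\rangle=(z_l,z_n)\qquad(l,n\le n_{2m}).\tag{13}$$

*Step 3: an oscillating run.* For $0<\eta<1$, choose a linear map $T:Z\to E$ with $\|z\|\le\|Tz\|\le(1+\eta)\|z\|$. For every real $t$,

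$$2t\langle Tz',JTz\rangle\le\|T(z+tz')\|^2-\|Tz\|^2.$$

Let $\eta\to0$, and then let $t\to0$ from either side. Since $Z$ is smooth, we find that $\langle Tz',JTz\rangle\to\langle z',Jz\rangle$ as $\eta\to0$.

Put $x_n=T\Theta z_n$ for $n\le n_{2m}$. By (13) and the strict inequalities in Lemma 4.4(ii), the finite set

$$\{(0,0)\}\cup\big\{\big(x_n,(Jx_{n-1}-Jx_n)/\epsilon_0\big):1\le n\le n_{2m}\big\}$$

is monotone when $\eta$ is small. Extend it to a maximally monotone operator $A$, and take $B=0$, $\lambda_n=\epsilon_0$ and $x_{-1}=x_0$. The resulting run begins with $x_0,\dots,x_{n_{2m}}$.

By the Hahn–Banach theorem, $\psi_0T^{-1}$ extends to some $\psi\in B_{E^*}$. For $j\le2m$, the number $\langle x_{n_j},\psi\rangle$ equals $0$ if $j$ is odd and exceeds $c/10$ if $j$ is even.

Neither $c$ nor the sequence $(n_j)$ depends on $m$. Choose $g$ so that each interval $[n,n+g(n)]$ contains two consecutive terms of $(n_j)$. Given $N$, choose $m$ with $n_{2m}\ge\max_{n\le N}(n+g(n))$. The run just constructed violates Definition 4.1 with $\varepsilon=c/10$. So (a) fails. ∎

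Theorem 3.4 and Theorem 4.2 together answer the second question.

**Corollary 4.5.** *If $E$ is 2-uniformly convex and uniformly smooth and $J$ is weakly continuous, then the forward-reflected-backward method converges uniformly in $E$.*

*Proof.* Such a space satisfies (H) and has a Hilbert subspace of finite codimension. So it is asymptotically Euclidean. ∎

## 5. Examples

Among the spaces satisfying (H), we have proved the implications

$$E=H\oplus_2V\ \Longrightarrow\ J\text{ is weakly continuous}\ \Longrightarrow\ \text{uniform convergence}.$$

We show that neither can be reversed, and that (H) alone does not give uniform convergence.

**Example 5.1.** Let $\beta(s,t)=s^4/(s^2+t^2)$, with $\beta(0,0)=0$. This function is 2-homogeneous and smooth away from the origin, so its gradient is Lipschitz, say with constant $K$. Choose $a_k>0$ with $\sum_{k\ge1}a_k=1/K$. For $x=(x_0,x_1,\dots)\in\ell_2$, put

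$$\chi(x)=\sum_{k\ge1}a_k\beta(x_0,x_k),\qquad\|x\|^2=|x|^2+\chi(x),$$

where $|\cdot|$ is the usual norm. The gradient of $\chi$ is 1-Lipschitz, so

$$|y|^2\le\|x+y\|^2+\|x-y\|^2-2\|x\|^2\le3|y|^2.$$

Thus $\|\cdot\|$ is an equivalent norm that is 2-uniformly convex and uniformly smooth. Since $0\le\beta(s,t)\le s^2$, the series for $\chi$ converges uniformly on each weakly open set $\{|x_0|<R\}$. Hence $\chi$ is weakly continuous, and by Theorem 3.4 so is $J$.

Suppose that this space were of the form $H\oplus_2V$ with $\dim V<\infty$. Then $t\mapsto\|e_0+th\|^2$ would be a polynomial for every $h\in H$. Choose $0\ne h\in H$ with $h_0=0$. The function

$$\chi(e_0+th)=\sum_{k\ge1}\frac{a_k}{1+t^2h_k^2}$$

would be a bounded nonconstant polynomial, which is impossible. So one cannot take $\varepsilon=0$ in (10).

**Example 5.2.** Let $E=\big(\bigoplus_n\ell_{p_n}^{d_n}\big)_2$ with $\frac32\le p_n\le2$. The mapping $J$ acts block by block, and a bounded sequence converges weakly exactly when each of its blocks converges. So $J$ is weakly sequentially continuous.

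For $1<p\le2$, the space $\ell_p$ satisfies the inequality [17]

$$\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+2(p-1)\|v\|^2.\tag{14}$$

Summing (14) over the blocks shows that $E$ is 2-uniformly convex. The blocks of $E^*$ have a common modulus of convexity, so $E^*$ is uniformly convex by Day's theorem [18]. Thus $E$ is uniformly smooth, and (H) holds.

(i) Let $p_n=\frac32$ and $d_n=2$ for all $n$. Then $E$ is isomorphic to $\ell_2$. The two unit vectors $u_n,v_n$ of the $n$th block satisfy $\pi(u_n,v_n)=2^{7/3}-4>0$. They are weakly null, so their distance from any $M\in\mathcal M$ tends to $0$. Hence $E$ is not asymptotically Euclidean. Every run converges weakly, but the method does not converge uniformly.

(ii) Let $p_n\uparrow2$ and $d_n^{1/p_n-1/2}\to\infty$, as in the examples of [7]. By (14) and the identity $\pi(u,v)=-2\pi(\frac{u+v}2,\frac{u-v}2)$, we have $|\pi(u,v)|\le4(2-p_n)$ for $u,v\in B_E$ supported beyond the $n$th block. So the method converges uniformly. However, the $n$th block has Banach–Mazur distance $d_n^{1/p_n-1/2}$ from Euclidean space, so $E$ is not isomorphic to a Hilbert space. By Theorem 3.4, no duality mapping of $E$ is weakly continuous.

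## References

[1] Malitsky Y, Tam MK. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J Optim. 2020;30(2):1451–1472.

[2] Bello AU, Okeke CC, Isyaku M, Omojola MT. Forward-reflected-backward splitting method without cocoercivity for the sum of maximal monotone operators in Banach spaces. Optimization. 2023;72(9):2201–2222.

[3] Browder FE. Fixed point theorems for nonlinear semicontractive mappings in Banach spaces. Arch Ration Mech Anal. 1966;21:259–269.

[4] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc. 1967;73:591–597.

[5] Xu H-K, Kim TH, Yin X. Weak continuity of the normalized duality map. J Nonlinear Convex Anal. 2014;15(3):595–604.

[6] Kalton NJ, Werner D. Property (M), M-ideals, and almost isometric structure of Banach spaces. J Reine Angew Math. 1995;461:137–178.

[7] Henson CW, Raynaud Y. Asymptotically Hilbertian modular Banach spaces: examples of uncountable categoricity. arXiv:1606.03122.

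[8] Talponen J. Directionally Euclidean structures of Banach spaces. arXiv:1005.2737.

[9] Starr RM. Quasi-equilibria in markets with non-convex preferences. Econometrica. 1969;37:25–38.

[10] Aubin J-P, Ekeland I. Estimates of the duality gap in nonconvex optimization. Math Oper Res. 1976;1:225–245.

[11] Hyers DH. On the stability of the linear functional equation. Proc Natl Acad Sci USA. 1941;27:222–224.

[12] Tao T. Norm convergence of multiple ergodic averages for commuting transformations. Ergodic Theory Dynam Systems. 2008;28:657–688.

[13] Avigad J, Iovino J. Ultraproducts and metastability. New York J Math. 2013;19:713–727.

[14] Genel A, Lindenstrauss J. An example concerning fixed points. Israel J Math. 1975;22:81–86.

[15] Güler O. On the convergence of the proximal point algorithm for convex minimization. SIAM J Control Optim. 1991;29:403–419.

[16] Hundal HS. An alternating projection that does not converge in norm. Nonlinear Anal. 2004;57:35–61.

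[17] Ball K, Carlen EA, Lieb EH. Sharp uniform convexity and smoothness inequalities for trace norms. Invent Math. 1994;115:463–482.

[18] Day MM. Some more uniformly convex spaces. Bull Am Math Soc. 1941;47:504–507.
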